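# Centering the Replaced Gradient: A Short Proof That Nonuniformity Bounds Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhou et al. bounds the stability of stochastic gradient descent (SGD) on smooth, possibly nonconvex losses by its nonuniformity, the trace of the gradient noise covariance along the training trajectory. We prove this theorem with one algebraic identity and one scalar recursion. The idea is to center the gradient of the replaced example at the mean gradient of the other examples. Runs on neighboring datasets then apply the same update map, each perturbed by a centered gradient from its own training set. The proof needs no auxiliary lemma and gives an explicit constant, which is within a factor $2\sqrt2$ of optimal for linear losses.

## 1 Introduction

Algorithm stability explains generalization by measuring how much a trained model depends on one example (Bousquet and Elisseeff 2002). For SGD, the standard method couples two runs on neighboring datasets and tracks their distance (Hardt, Recht, and Singer 2016). In *Beyond Sharpness: The Role of Nonuniformity in Generalization*, Zhou et al. state as their Theorem 1 that stability is at most

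$$\sum_{t\in[T]}c_T\,\eta_t\sqrt{\mathrm{Tr}[C(\theta_{t-1})]},$$

where $C$ is the mini-batch gradient covariance computed on the training set and $c_T$ is an unspecified constant.

The closest earlier argument is due to Chatterjee and Zielinski (2022). It passes through a one-step expansion lemma, an unrolling lemma, and an estimate in terms of gradient coherence under the data distribution. Its recursion is driven by

$$\|\nabla\ell(\theta_{t-1},z_i)-\nabla\ell(\theta_{t-1},z_i')\|, \tag{1}$$

where $z_i'$ is a fresh example. The training covariance does not control (1) pointwise: at a parameter where all training gradients vanish, the fresh gradient need not vanish. Reaching $\mathrm{Tr}[C]$ along this route therefore takes a further argument.

Zhou, Liang, and Zhang (2018) and Lei and Ying (2020) avoid fresh gradients by using the symmetry between the two runs, and Lei, Sun, and Liu (2023) treat mini-batches through random weights. We use both devices. Their recursions are driven by uncentered gradient norms, which can be large even when nonuniformity is zero. For gradient flow, Yang and Chaudhari (2025) relate leave-one-out loss differences to the empirical gradient covariance.

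In this paper, we center the gradient before comparing the runs. Our contributions are the following.

- We give a self-contained proof of the theorem. The term (1) never arises, so no coherence estimate or passage from population to empirical variance is needed.
- We make $c_T$ explicit. A linear example shows that it is tight up to an absolute factor in that case, and settles how the statement must be read.

Zhou et al. defer their proof to an extended version that was not available to us. Our comparison of proofs is therefore with the works above.

## 2 Preliminaries

### 2.1 Notations

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The training set $\mathcal S=(z_1,\dots,z_n)$ consists of independent examples $z_j=(x_j,y_j)$ with law $\mathcal D$. For $\theta\in\mathbb R^d$, write

$$\ell_j(\theta)=\ell(\theta,z_j),\qquad L_{\mathcal S}(\theta)=\frac1n\sum_{j=1}^n\ell_j(\theta),\qquad L_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta,z).$$

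The population loss is assumed finite, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Stochastic Gradient Descent

Fix an initial point $\theta_0$, learning rates $\eta_t\ge0$, and a batch size $b\in[n]$. A random initial point independent of the data and batches is handled by conditioning on it. The batches $\mathcal B_1,\dots,\mathcal B_T$ are uniform $b$-element subsets of $[n]$, independent of each other and of the data. SGD is the iteration

$$\theta_t=\theta_{t-1}-\eta_t\sum_{j=1}^n w_{t,j}\nabla\ell_j(\theta_{t-1}),\qquad w_{t,j}=\frac{\mathbf 1[j\in\mathcal B_t]}{b}. \tag{2}$$

The weights at each step are nonnegative, sum to one, and each have mean $1/n$.

### 2.3 Algorithm Stability

Fix $i\in[n]$ and form $\mathcal S^{(i)}$ by replacing $z_i$ with an independent example $z_i'\sim\mathcal D$. Let $\theta_t'$ be the run on $\mathcal S^{(i)}$ with the same initial point and batches. The quantity to be bounded is

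$$\mathbb E\,|\ell(\theta_T',z_i)-\ell(\theta_T,z_i)|.$$

Here and below, $\mathbb E$ averages over $\mathcal S$, $z_i'$ and the batches. The expected generalization gap is $\mathrm{gap}=\mathbb E[L_{\mathcal D}(\theta_T)-L_{\mathcal S}(\theta_T)]$.

## 3 Nonuniformity and Generalization

In this section, we state the theorem and examine its form on an example.

### 3.1 The Magnitude of the Gradient Noise

**Definition 1** (Zhou et al.)**.** *The magnitude of the gradient noise at $\theta$ is $\mathrm{Tr}[C(\theta)]=\hat\alpha\,V(\theta)$, where $\hat\alpha=\frac{n-b}{b(n-1)}$ and*

$$V(\theta)=\frac1n\sum_{j=1}^n\|\nabla\ell_j(\theta)\|^2-\|\nabla L_{\mathcal S}(\theta)\|^2=\frac1n\sum_{j=1}^n\|\nabla\ell_j(\theta)-\nabla L_{\mathcal S}(\theta)\|^2 .$$

**Assumption 1.** *For $\mathcal D$-almost every $z$, the function $\ell(\cdot,z)$ is $\gamma$-Lipschitz and has a $\beta$-Lipschitz gradient.*

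Zhou et al. also assume bounds on gradient moments. We do not use that assumption.

**Generalization.** Put $\Lambda_t=\prod_{k=t+1}^T(1+\beta\eta_k)$, with $\Lambda_T=1$.

**Theorem 1.** *Under Assumption 1, for every $i\in[n]$ and every batch size $b\in[n]$,*

$$\mathbb E\,|\ell(\theta_T',z_i)-\ell(\theta_T,z_i)|\le\frac{2\gamma}{n-1}\sum_{t\in[T]}\Lambda_t\,\eta_t\,\mathbb E\sqrt{V(\theta_{t-1})}. \tag{3}$$

*In particular, for $b<n$,*

$$\mathbb E\,|\ell(\theta_T',z_i)-\ell(\theta_T,z_i)|\le\sum_{t\in[T]}c_T\,\eta_t\,\mathbb E\sqrt{\mathrm{Tr}[C(\theta_{t-1})]},\qquad c_T=\frac{2\gamma\Lambda_1}{(n-1)\sqrt{\hat\alpha}}. \tag{4}$$

The proof is in Appendix A.1. Inequality (4) is the theorem of Zhou et al., and (3) refines it by keeping a separate growth factor for each step.

**Remark 1.** *Both right-hand sides also bound $|\mathrm{gap}|$. Indeed, $\theta_T'$ is independent of $z_i$ and has the law of $\theta_T$, so $\mathbb E\,\ell(\theta_T',z_i)=\mathbb E\,L_{\mathcal D}(\theta_T)$. Hence the gap is the average over $i$ of $\mathbb E[\ell(\theta_T',z_i)-\ell(\theta_T,z_i)]$.*

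### 3.2 The Form of the Bound

The printed statement of Zhou et al. shows no expectation on its random right-hand side and does not explicitly exclude $b=n$. The following example shows that both qualifications in (4) are necessary.

**Example 1.** *Let $d=1$ and $\ell(\theta,z)=z\theta$, with $z$ uniform on $\{-\gamma,\gamma\}$ and $\gamma>0$. Suppose $H=\sum_t\eta_t>0$. The gradients are bounded, $\beta=0$, and*

$$\mathbb E\,|\ell(\theta_T',z_i)-\ell(\theta_T,z_i)|=\frac{\gamma^2H}{n}>0,\qquad V\equiv\gamma^2-\Big(\frac1n\sum_jz_j\Big)^2 .$$

**Expectation and batch size.** With probability $2^{1-n}$ all training examples coincide, and then $\mathrm{Tr}[C]\equiv0$. Thus no finite $c_T$ makes the bound hold almost surely without the expectation. If $b=n$, then $\hat\alpha=0$ and $\mathrm{Tr}[C]\equiv0$ for every sample. Full-batch descent therefore admits no bound of the form (4), although (3) still applies.

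**Tightness.** In Example 1, the right-hand side of (3) is at most $2\sqrt{n/(n-1)}\le2\sqrt2$ times the left-hand side. The same holds for (4), since every $\Lambda_t$ equals one. The computations are in Appendix A.2.

## 4 Discussion and Conclusion

The nonuniformity bound follows from the usual coupling once the replaced gradient is centered at the mean of the other gradients. This center is common to both datasets, and the deviation from it is an exact multiple of the deviation from the full-batch gradient. The same proof covers two variants.

**Sampling with Replacement.** Let $w_{t,j}$ be the multiplicity of $j$ in the batch divided by $b$. The proof of (3) is unchanged. The noise covariance now has trace $V/b$, so (4) holds for every $b$ with $\hat\alpha=1/b$.

**Convex Losses.** If $f$ is convex with $\beta$-Lipschitz gradient and $0\le\eta\le2/\beta$, then $\theta\mapsto\theta-\eta\nabla f(\theta)$ is $1$-Lipschitz (Hardt, Recht, and Singer 2016). The map $F_t$ in Appendix A.1 is a gradient step on a convex combination of the losses. For convex losses and $\eta_t\le2/\beta$, every $\Lambda_t$ can therefore be replaced by one.

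## References

Bousquet, O.; and Elisseeff, A. 2002. Stability and Generalization. *Journal of Machine Learning Research*, 2: 499–526.

Chatterjee, S.; and Zielinski, P. 2022. On the Generalization Mystery in Deep Learning. arXiv:2203.10036.

Hardt, M.; Recht, B.; and Singer, Y. 2016. Train Faster, Generalize Better: Stability of Stochastic Gradient Descent. In *International Conference on Machine Learning*.

Lei, Y.; Sun, T.; and Liu, M. 2023. Minibatch and Local SGD: Algorithmic Stability and Linear Speedup in Generalization. arXiv:2310.01139.

Lei, Y.; and Ying, Y. 2020. Fine-Grained Analysis of Stability and Generalization for Stochastic Gradient Descent. In *International Conference on Machine Learning*.

Yang, R.; and Chaudhari, P. 2025. The Dynamics of Generalization in Deep Learning. arXiv:2504.16450.

Zhou, Y.; Liang, Y.; and Zhang, H. 2018. Generalization Error Bounds with Probabilistic Guarantee for SGD in Nonconvex Optimization. arXiv:1802.06903.

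Zhou, Y.; Wu, P.; Wang, L.; Fu, Z.; and Yang, F. Beyond Sharpness: The Role of Nonuniformity in Generalization. Cited as "Zhou et al."

## A Appendix

### A.1 Proof of Theorem 1

All gradients have norm at most $\gamma$, so every expectation below is finite.

**The identity.** Let $h=\frac1{n-1}\sum_{j\ne i}\nabla\ell_j$ be the mean gradient of the examples shared by the two datasets. Set

$$r_t=\nabla\ell(\theta_t,z_i)-h(\theta_t),\qquad r_t'=\nabla\ell(\theta_t',z_i')-h(\theta_t').$$

Since $n\nabla L_{\mathcal S}=\nabla\ell_i+(n-1)h$, we have

$$r_t=\frac n{n-1}\big(\nabla\ell_i(\theta_t)-\nabla L_{\mathcal S}(\theta_t)\big).$$

Relabeling the examples and the batch indices by the same permutation preserves their joint law and leaves $\theta_t$ unchanged. Hence $\mathbb E\|\nabla\ell_j(\theta_t)-\nabla L_{\mathcal S}(\theta_t)\|$ does not depend on $j$. Averaging over $j$ and applying the Cauchy–Schwarz inequality to this average gives

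$$\mathbb E\|r_t'\|=\mathbb E\|r_t\|\le\frac n{n-1}\,\mathbb E\sqrt{V(\theta_t)}, \tag{5}$$

where the equality follows by exchanging $z_i$ and $z_i'$.

**The recursion.** Define

$$F_t(\theta)=\theta-\eta_t\Big(w_{t,i}\,h(\theta)+\sum_{j\ne i}w_{t,j}\nabla\ell_j(\theta)\Big).$$

The expression in parentheses is a convex combination of $\beta$-Lipschitz maps, so $F_t$ is $(1+\beta\eta_t)$-Lipschitz. By (2), the two runs satisfy

$$\theta_t=F_t(\theta_{t-1})-\eta_tw_{t,i}\,r_{t-1},\qquad \theta_t'=F_t(\theta_{t-1}')-\eta_tw_{t,i}\,r_{t-1}'.$$

The weight $w_{t,i}$ has mean $1/n$ and is independent of $(r_{t-1},r_{t-1}')$. Subtracting the two equations and using (5), we find that $\delta_t=\mathbb E\|\theta_t-\theta_t'\|$ obeys

$$\delta_t\le(1+\beta\eta_t)\,\delta_{t-1}+\frac{2\eta_t}{n-1}\,\mathbb E\sqrt{V(\theta_{t-1})},\qquad\delta_0=0 .$$

Therefore

$$\delta_T\le\frac2{n-1}\sum_{t\in[T]}\Lambda_t\,\eta_t\,\mathbb E\sqrt{V(\theta_{t-1})}.$$

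The left-hand side of (3) is at most $\gamma\delta_T$, which proves (3). Substituting $V=\mathrm{Tr}[C]/\hat\alpha$ and using $\Lambda_t\le\Lambda_1$ gives (4). $\square$

### A.2 Computations for Example 1

The gradient of $\ell(\cdot,z)$ is the constant $z$, which gives the formula for $V$. By (2),

$$\theta_T'-\theta_T=(z_i-z_i')\sum_t\eta_tw_{t,i}.$$

We have $|z_i|=\gamma$ and $\mathbb E|z_i-z_i'|=\gamma$, and the weights are independent of the data. The left-hand side of (3) is thus $\gamma^2H/n$.

Finally, $\mathbb EV=\gamma^2(n-1)/n$. By Jensen's inequality, the right-hand side of (3) is at most $2\gamma^2H/\sqrt{n(n-1)}$, so the ratio of the two sides is at most $2\sqrt{n/(n-1)}$. $\square$
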